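# Approximation Schemes for Bayesian Level Set Clustering, with Matching Lower Bounds under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-theoretic Bayesian clustering minimizes posterior expected loss over all clusterings of $n$ observations. In practice it is sought by local search, without an approximation guarantee. We study the cost of coming within a factor $1+\varepsilon$ of the minimum, in expectation. The loss is the default inactive/active Binder loss of Buch, Dewaskar and Dunson, which reduces to Binder's loss with equal costs on ordinary partitions.

For every posterior, $O(\varepsilon^{-2})$ independent draws suffice, whatever the value of $n$, and this order is optimal. If the posterior expected number of clusters is at most $k$, the draws can be processed in time $n2^{O_\varepsilon(k)}$. For level set clustering through a neighborhood graph in $\mathbb R^d$, no condition on the posterior is needed. The time is then $O_\varepsilon(n)$ for $d=1$, $\exp\{O_\varepsilon(n^{1/3})\}$ for $d=2$, and $\exp\{O_\varepsilon(n^{1/2})\}$ for all $d\ge3$.

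For sufficiently small fixed $\varepsilon$, the problem is NP-hard when $d\ge2$. Under the randomized Gap Exponential Time Hypothesis, the exponents $k$, $n^{1/3}$ and $n^{1/2}$ are optimal in the worst case.

## 1 Introduction

A Bayesian cluster analysis produces a posterior distribution $P$ on clusterings. Since Binder (1978), a standard summary has been a minimizer of the posterior risk
$$R(\mathbf C)=E_{\mathbf C'\sim P}\,L(\mathbf C',\mathbf C)$$
for a chosen loss $L$ (Lau and Green, 2007; Wade and Ghahramani, 2018). Two approximations separate this definition from the clustering that is reported. The expectation is replaced by an average over posterior draws, and the minimization is replaced by a search heuristic such as that of Dahl et al. (2022).

Buch et al. (2024) extended this approach to density-based clustering. Their BALLET estimator turns each posterior draw of the density into the connected components of its high-density observations. It then minimizes a version of Binder's loss that allows for noise points. They prove consistency for the exact minimizer, identify the minimization as a main obstacle, and address it by local search. They also recommend this estimator over the cheaper clustering of the posterior mean density.

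This leaves three questions. How much can be lost by skipping the minimization? How many draws does it require? How much computation does it require?

We answer these questions in the worst case, measuring accuracy relative to the optimal risk $R^*=\min R$. Relative accuracy matters because $R^*=o(n^2)$ whenever the posterior concentrates. An additive error of $\varepsilon n^2$ would then exceed the whole of the posterior uncertainty.

### 1.1 Contributions

The closest earlier work concerns consensus clustering, which is the minimization of average Binder loss over a given list of partitions. That problem has constant-factor approximations (Ailon et al., 2008) and is APX-hard already for three partitions (Bonizzoni et al., 2008). It has an approximation scheme when the *output* is restricted to a constant number of clusters (Coleman and Wirth, 2010). These results do not cover noise points or exploit level set structure.

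We compare with the unrestricted optimum and prove the following.

1. The Monte Carlo approximation with $S$ independent draws inflates the expected risk by a factor of at most $1+8/\sqrt S$, for all $n$ and all posteriors (Theorem 2).
2. There is a polynomial-time approximation scheme whenever the posterior expected number of clusters is $O(\log n)$. It runs in linear time when that number is bounded (Theorem 4). This includes ordinary partitions from mixture models.
3. For arbitrary level set posteriors, approximation takes linear time on the line and subexponential time in every dimension (Theorem 6).
4. Under randomized Gap-ETH, these running times are optimal up to constants in the exponent, for sufficiently small fixed $\varepsilon$ (Theorem 7). Under the same hypothesis, general posteriors on partitions require exponential time.

The third result depends on two features of BALLET. Its clusters change only when some observation changes between active and noise, and its loss charges every such change an amount of order $n$. Few uncertain observations therefore make the problem structurally simple, while many make all small clusters negligible.

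Section S1 discusses further literature, and Section S2 contains the proofs.

## 2 Methodology

### 2.1 Level Set Clusters and Sub-partitions

Fix data $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$, and identify observations with their indices. A *sub-partition* is a collection of disjoint nonempty sets of observations, called clusters. Points in a cluster are *active*, and the remaining points are *inactive*. To *dissolve* a cluster is to replace it by active singletons.

Fix $\lambda,\delta>0$, and let $G_\delta$ be the graph that joins $i$ and $j$ when $\|x_i-x_j\|<\delta$. Following Buch et al. (2024), let $\psi(f)$ be the sub-partition into connected components of the subgraph induced by $\{i:f(x_i)\ge\lambda\}$. A *level set posterior* is the law of $\psi(f)$ when $f$ is drawn from the posterior of some density model.

### 2.2 Loss Function for Comparing Sub-partitions

Let $\mathbf C,\mathbf C'$ have active sets $A,A'$. With its default parameters, the inactive/active Binder loss is
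$$L(\mathbf C,\mathbf C')=\frac{n-1}{2}\,|A\triangle A'|+\#\big\{\{i,j\}\subset A\cap A':\ i,j\text{ are together in exactly one of }\mathbf C,\mathbf C'\big\}.\tag{1}$$
We call the two parts the activity term and the Binder term, and write $D=\binom n2^{-1}L$.

A pair $e=\{i,j\}$ has five possible states: only $i$ active, only $j$ active, neither active, active and together, or active and apart. Let $\phi$ be half the distance in the complete bipartite graph between the first two states and the last three. Then
$$L(\mathbf C,\mathbf C')=\sum_e\phi(\mathbf C_e,\mathbf C'_e),\qquad \phi\in\{0,\tfrac12,1\},\tag{2}$$
where $\mathbf C_e$ is the state of $e$. In particular $L$ is a metric, as shown by Buch et al. (2024).

### 2.3 Decision-Theoretic Framework

Given draws $\mathbf C^1,\dots,\mathbf C^S$ from $P$, put
$$\hat R(\mathbf C)=\frac1S\sum_{s=1}^SL(\mathbf C^s,\mathbf C),\qquad \hat R^*=\min_{\mathbf C}\hat R(\mathbf C).$$

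An *$\varepsilon$-scheme* is an algorithm that receives independent draws from $P$ and returns $\hat{\mathbf C}$ with
$$E\,R(\hat{\mathbf C})\le(1+\varepsilon)R^*.$$
The expectation is over the draws and any randomization, with the data held fixed. Running times are expected times on a word RAM. They include reading each draw as a label vector, but not generating it. Throughout, $C_\varepsilon$ denotes a constant depending only on $\varepsilon$.

Plugging in a pointwise summary of the density gives no bounded approximation ratio.

**Proposition 1.** *For every odd $n\ge5$ there is a level set posterior on the line for which $\psi(\hat f)$ has risk at least $\frac{(n-3)^2}{4(n-1)}R^*$. Here $\hat f$ is either the pointwise posterior mean or the pointwise posterior median.*

### 2.4 The Approximation Algorithm

The *overlap graph* of $S$ draws has one vertex for each pair $(s,B)$, where $B$ is a cluster of $\mathbf C^s$ with at least two points. Two vertices are adjacent when their clusters intersect.

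The algorithm has three steps.

1. Choose a size threshold at which the problem nearly separates into two parts. One part consists of the points that are always active and always in small clusters.
2. Reduce the other part to a bounded number of groups of points, and solve it by enumeration.
3. In the first part, keep a point in a cluster only if a majority of the draws, including this one, share a substantial intersection at that point. Solve the resulting packing problem by dynamic programming.

The last step uses the fact that any two majorities have a draw in common. This forces the packing problem to have bounded degree.

## 3 Approximation theory

### 3.1 General results for Bayesian clustering

In this subsection, $P$ is any distribution on sub-partitions.

**Theorem 2 (Number of draws).** *Let $\mathbf C^1,\dots,\mathbf C^S$ be independent draws from $P$.*

*(a) If $\hat R(\hat{\mathbf C})\le(1+\varepsilon)\hat R^*$ with $0\le\varepsilon\le1$, then*
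$$E\,R(\hat{\mathbf C})\le\Big(1+\varepsilon+\frac8{\sqrt S}\Big)R^*.$$

*(b) For every rule based on $S$ draws, there is a $P$ with $R^*>0$ and $E\,R(\hat{\mathbf C})\ge\{1+1/(8\sqrt S)\}R^*$.*

The proof of (a) uses only second moments. It therefore applies to a stationary Markov chain, with $S/\tau$ in place of $S$, provided that the empirical frequency of each event of probability $p$ has variance at most $\tau p(1-p)/S$.

The next theorem is the main algorithmic result.

**Theorem 3 (Optimization).** *For every odd $S$ and $\varepsilon\in(0,1)$ there are a constant $C_{S,\varepsilon}$ and a deterministic algorithm with the following property. Given $S$ sub-partitions whose overlap graph has treewidth at most $t\ge0$, it finds $\hat{\mathbf C}$ with $\hat R(\hat{\mathbf C})\le(1+\varepsilon)\hat R^*$ in time $n2^{C_{S,\varepsilon}(t+1)}$. It does not need to know $t$.*

Theorem 2 allows $S$ to be held fixed as $n$ grows, which gives the following.

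**Theorem 4 (Few clusters).** *For $\varepsilon\in(0,1)$ and $k\ge1$ there is an $\varepsilon$-scheme for all posteriors whose expected number of non-singleton clusters is at most $k$. It uses $O(\varepsilon^{-2})$ draws on average and runs in time $n2^{C_\varepsilon k}$.*

A concentrated posterior may still produce many small spurious clusters. Ignoring them has a second-order cost.

**Corollary 5.** *Let $\mathbf C_0$ be a sub-partition with $k\ge1$ clusters, each containing at least $cn$ points. For every $P$ and $\varepsilon\in(0,1)$, an algorithm that knows $k$ but not $\mathbf C_0$ achieves*
$$\binom n2^{-1}E\,R(\hat{\mathbf C})\le(1+\varepsilon)\binom n2^{-1}R^*+\frac{48}{c^2}\,E_{\mathbf C\sim P}\big\{D(\mathbf C,\mathbf C_0)^2\big\}$$
*in time $n2^{C_\varepsilon k}$.*

When $\mathbf C_0$ is the true level set clustering, the consistency proof of Buch et al. (2024) controls the first moment of $D(\mathbf C,\mathbf C_0)$. The additive price of linear running time involves only its second moment.

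### 3.2 Application to level set clustering

Define
$$\theta_1=0,\qquad\theta_2=\tfrac13,\qquad\theta_d=\tfrac12\quad(d\ge3).$$

**Theorem 6 (Level set posteriors).** *For $\varepsilon\in(0,1)$ there is a single $\varepsilon$-scheme for all level set posteriors. It uses $O(\varepsilon^{-2})$ draws, and for data in $\mathbb R^d$ it runs in time*
$$n\exp(C_\varepsilon n^{\theta_d}).$$
*The constant does not depend on $d$, $\delta$, $\lambda$, the data or the density model.*

To see where the exponents come from, let $u$ be the number of points whose activity varies among the draws. The optimal empirical risk is at least of order $nu$. All but $O_\varepsilon(n/u)$ clusters can therefore be dissolved at small relative cost. On the other hand, the overlap graph has treewidth $O_\varepsilon(u)$ in general and $O_\varepsilon(\sqrt u)$ in the plane. The worst cases are $u\asymp n^{1/2}$ and $u\asymp n^{2/3}$, respectively.

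The proof of the bound with exponent $1/2$ remains valid when $G_\delta$ is replaced by any fixed graph on the observations.

### 3.3 Matching lower bounds

We use the following hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017).

**Assumption 1 (Randomized Gap-ETH).** *There are constants $c,\eta,K>0$ for which no bounded-error randomized algorithm solves the following problem in time $O(2^{cN})$. Given a 3-CNF formula with $N$ variables and at most $KN$ clauses, distinguish the case in which it is satisfiable from the case in which every assignment violates at least a fraction $\eta$ of the clauses.*

**Theorem 7 (Hardness).** *There is an absolute constant $\varepsilon_0>0$ for which the following statements hold. They hold even if $P$ is uniform on five sub-partitions and the algorithm is given both $P$ and the data.*

*(a) For each $d\ge2$, it is NP-hard to find $\mathbf C$ with $R(\mathbf C)\le(1+\varepsilon_0)R^*$ for level set posteriors in $\mathbb R^d$.*

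*(b) Under Assumption 1, for each $d\ge2$, no $\varepsilon_0$-scheme for these posteriors runs in time $\exp\{o(n^{\theta_d})\}$. Nor does one run in time $2^{o(k)}n^{O(1)}$, where $k$ is the largest number of clusters in a draw.*

*(c) Under Assumption 1, no $\varepsilon_0$-scheme for all posteriors on ordinary partitions runs in time $2^{o(n)}$.*

The planar case needs the most care, since distinct clusters of one draw cannot cross. The construction avoids crossings by connecting the same two groups of points along different routes in different draws.

## 4 Discussion

For Binder-type loss, the number of posterior draws needed for a given relative accuracy does not grow with the sample size. The computational difficulty is controlled by how the clusters of those draws overlap. Level set structure limits this overlap, to an extent that differs between the line, the plane and higher dimensions.

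Three limitations should be kept in mind. First, $C_\varepsilon$ grows very rapidly as $\varepsilon\to0$, so the algorithms are not proposed for implementation as they stand. Theorem 2 has small constants and applies to any optimizer of known accuracy. Second, the lower bounds range over all data sets and priors. They do not show that a particular prior is hard on typical data. Third, the majority argument uses equal costs for wrongly joining and wrongly separating a pair. We do not treat unequal costs or the variation of information.

---

# Supplementary Material

## S1 Literature on computing Bayesian clusterings

Density-based posteriors on clusterings have been developed further by Bariletto and Walker (2026) and Li and Wade (2026).

On the algorithmic side, additive approximation for correlation clustering goes back to Bansal et al. (2004). Relative approximation with a fixed number of output clusters is due to Giotis and Guruswami (2006) and, for consensus clustering, Coleman and Wirth (2010). Exact consensus clustering remains NP-hard when each input has at most two clusters (Dörnfelder et al., 2014). Our simplification of the draws is related in spirit to the preclustering of Cohen-Addad et al. (2023), which also charges the undecided pairs to the optimal cost.

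Sampling for metric medians was studied by Indyk (1999). Theorem 2 is close in aim to the stable coresets of Carmel and Krauthgamer (2025) for $\ell_1$ medians, whose sample size bound is logarithmic in the number of coordinates.

The orientation problem in our reduction resembles that of Cardinal et al. (2008). Its connection with maximum cut is a form of the equivalence between vertex and edge bipartization in cubic graphs (Choi et al., 1989). We prove the form that we need.

## S2 Theory details

We use the following published results.

- **(F1)** A maximum-weight independent set in an $N$-vertex graph of treewidth $t$ can be found in time $2^{O(t+1)}N$, without being given a tree decomposition (Bodlaender et al., 2016; Cygan et al., 2015, Chapter 7).
- **(F2)** An intersection graph of finitely many path-connected sets in the plane with $m$ edges has treewidth $O(1+\sqrt m)$. Indeed, all its subgraphs have balanced separators of this order (Lee, 2017), and treewidth is at most a constant multiple of such a bound (Dvořák and Norin, 2019).
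- **(F3)** For some $\varepsilon_1>0$, it is NP-hard to approximate the maximum cut of a simple cubic graph with $m$ edges to within $\varepsilon_1m$. Under Assumption 1 this cannot be done in randomized time $2^{o(m)}$. These statements follow from the PCP theorem and Assumption 1, respectively, through the linear-size reductions of Papadimitriou and Yannakakis (1991) and Alimonti and Kann (2000).

### S2.1 Proof of Proposition 1

Take $\delta=6/5$ and $M=(n-3)/2$. Put $M$ points within $1/100$ of $0$, another $M$ within $1/100$ of $4$, and one point at each of $1,2,3$. For $s=1,2,3$, let $f^s$ be a density equal to $\lambda/2$ at the point $s$ and to $2\lambda$ at every other observation. The likelihoods are equal, so the uniform prior on these densities gives the uniform posterior.

The posterior mean and median exceed $\lambda$ at all observations. Both plug-in estimates therefore consist of one cluster. Every draw separates the two large groups, so this estimate has risk at least $M^2$. Reporting the two groups and three inactive points has risk $n-1$. ∎

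### S2.2 Proof of Theorem 2

**(a)** Let $\mathbf C^*$ minimize $R$. For a pair $e$, let $P_e$ and $\hat P_e$ be the true and empirical distributions of its state. Put $\Delta_e=\|\hat P_e-P_e\|_1$, and let $r_e$ be the contribution of $e$ to $R(\mathbf C^*)$ in (2).

If $p_e=P_e(\mathbf C^*_e)$, then $r_e\ge(1-p_e)/2$. Since there are five states,
$$E\Delta_e^2\le\frac5S\Big(1-\sum_zP_e(z)^2\Big)\le\frac{10(1-p_e)}S\le\frac{20r_e}S.$$
Thus $\Xi=\sum_e\Delta_e^2$ satisfies $E\,\Xi\le20R^*/S$.

For every state $z$ we have $|\phi(z,\mathbf C_e)-\phi(z,\mathbf C^*_e)|\le\phi(\mathbf C_e,\mathbf C^*_e)$. Using Cauchy–Schwarz and $\phi^2\le\phi$, we obtain, simultaneously for all $\mathbf C$,
$$\big|\{R(\mathbf C)-R^*\}-\{\hat R(\mathbf C)-\hat R(\mathbf C^*)\}\big|\le\sum_e\phi(\mathbf C_e,\mathbf C_e^*)\Delta_e\le\sqrt{L(\mathbf C,\mathbf C^*)\,\Xi}.$$
The triangle inequality gives $L(\hat{\mathbf C},\mathbf C^*)\le\hat R(\hat{\mathbf C})+\hat R(\mathbf C^*)\le3\hat R(\mathbf C^*)$. Hence
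$$R(\hat{\mathbf C})-R^*\le\varepsilon\hat R(\mathbf C^*)+\sqrt{3\hat R(\mathbf C^*)\,\Xi}.$$
Since $E\hat R(\mathbf C^*)=R^*$, the right side has expectation at most $(\varepsilon+\sqrt{60/S})R^*$.

**(b)** Fix two sub-partitions at distance $L_0>0$. Let $P_\pm$ give the first one probability $\frac12\pm a$ and the second the remainder, where $a=1/(8\sqrt S)$.

Both optimal risks are at most $(\frac12-a)L_0$. By the triangle inequality, the two risks of any fixed output sum to at least $L_0$. Its two excess risks therefore sum to at least $2aL_0$.

The Kullback–Leibler divergence between the laws of the $S$ draws is at most $4a^2S/(\frac14-a^2)\le4/15$. Their total variation distance is thus less than $1/2$. It follows that one of the two expected excess risks is at least $aL_0/2\ge aR^*$. ∎

### S2.3 Three lemmas

**Lemma S1.** *Suppose each draw is changed by at most $\eta\hat R^*$ in the metric $L$, where $\eta\le1$. Then a $(1+\eta)$-approximate minimizer for the changed draws is a $(1+4\eta)$-approximate minimizer for the original draws.*

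**Proof.** The two objectives differ everywhere by at most $\eta\hat R^*$, and $(1+\eta)^2+\eta\le1+4\eta$. ∎

Call two points *twins* if, in each draw, they are either both inactive or in the same cluster. The equivalence classes are called *atoms*.

**Lemma S2.** *Some minimizer of $\hat R$ makes each atom either entirely inactive or a subset of one cluster. This remains true if only the terms of (1) within a given set of points are retained, or if the minimum is taken over partitions.*

**Proof.** Start from a minimizer and choose a uniform representative of each atom, independently. Give all points of the atom the label of its representative. The activity terms and the Binder terms between different atoms are unchanged in expectation. The Binder terms within an atom become zero. ∎

**Lemma S3.** *Let $\Gamma$ have treewidth $t$. Consider a family of nonempty connected vertex sets of $\Gamma$, with each vertex in at most $b$ members. The intersection graph of the family has treewidth less than $b(t+1)$.*

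**Proof.** In each bag of a tree decomposition of $\Gamma$, replace every vertex by the members containing it. The bags meeting a connected set form a subtree, and intersecting members share a bag. ∎

### S2.4 Proof of Theorem 3

Let $J=\lceil112S/\varepsilon\rceil$ and $\gamma=1/J$. In this proof, *bounded* means bounded in terms of $S$ and $\varepsilon$.

Call a point *sure* if it is active in every draw, and *uncertain* if it is active in some draws but not all. For a sure point $i$, let $h_i$ be the largest size of a cluster containing $i$ in any draw. Set
$$v_i=\begin{cases}h_i-|\mathrm{atom}(i)|&\text{if $i$ is sure},\\ n-1&\text{if $i$ is uncertain},\\0&\text{otherwise},\end{cases}\qquad V=\sum_iv_i.$$
At least $v_i$ pairs containing $i$ have a state that varies among the draws. By (2), each such pair contributes at least $1/(2S)$ to the empirical risk of any sub-partition. Therefore
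$$V\le4S\hat R^*.\tag{S1}$$

**Step 1: separating the scales.** For $j=1,\dots,J$, consider the band of sure points with $\gamma^jn\le h_i<\gamma^{j-1}n$. The bands are disjoint, so one of them has $\sum v_i\le\gamma V$. Choose such a $j$ and put $\tau=\gamma^j$. Let $Y$ be the set of sure points with $h_i<\tau n$, and let $Z$ be its complement.

Split each cluster $B$ of each draw into $B\cap Y$ and $B\cap Z$. A cluster meeting $Y$ has size less than $\tau n$. For a point $i\in Z$ in such a cluster, the number of separated pairs containing $i$ is $|B\cap Y|$. There are three cases.

- If $i$ is uncertain, this number is at most $\gamma n\le2\gamma v_i$.
- If $i$ is sure and $h_i\ge\tau n/\gamma$, then $\mathrm{atom}(i)\subset B$ gives $v_i\ge\tau n/(2\gamma)$. The number is again at most $2\gamma v_i$.
- Otherwise $i$ lies in the chosen band, and the number is at most $|B|-|\mathrm{atom}(i)|\le v_i$.

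Each draw has thus changed by at most $3\gamma V$.

**Step 2: solving the problem on $Z$.** In each draw, take the sets $B\cap Z$ coming from original clusters with $|B|<\gamma\tau n$. Merge them greedily into groups of size less than $2\gamma\tau n$, so that all but at most one group have size at least $\gamma\tau n$.

Every affected point has $v_i\ge\tau n/2$, because it is either uncertain or has $h_i\ge\tau n$ and an atom smaller than $\gamma\tau n$. The merging therefore changes each draw by at most $4\gamma V$. By (S1), the two modifications together change each draw by at most
$$28S\gamma\,\hat R^*.\tag{S2}$$

No modified cluster meets both $Y$ and $Z$. Splitting an output cluster along $(Y,Z)$ cannot increase the modified objective, so the problem separates into one problem on $Y$ and one on $Z$.

On $Z$, each draw has at most $2/(\gamma\tau)+1$ clusters, so the number of atoms is bounded. By Lemma S2 this problem can be solved exactly by enumeration, once the atom sizes have been counted.

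On $Y$, turning an inactive output point into an active singleton saves $(n-1)/2$ and costs at most $h_i-1\le(n-1)/2$. We may therefore restrict attention to partitions of $Y$.

**Step 3: simplifying the problem on $Y$.** From now on all clusters are restricted to $Y$. Let $B_s(i)$ be the cluster of $i$ in draw $s$, and let $p_{ij}$ be the fraction of draws placing $i$ and $j$ together. The Binder risk of a partition $\mathcal Q$ of $Y$ is $\sum_{i<j}p_{ij}-g(\mathcal Q)$, where
$$g(\mathcal Q)=\sum_{Q\in\mathcal Q}\ \sum_{\{i,j\}\subset Q}(2p_{ij}-1).\tag{S3}$$
Let $\mathcal Q^*$ maximize the gain $g$, and let $R_Y$ be its Binder risk.

A *cell* is specified by a set $I$ of more than $S/2$ draws and one defining cluster $B_s$ from each draw $s\in I$. Its points are those of $\bigcap_{s\in I}B_s$. The cell is *good* if
$$\Big|\bigcap_{s\in I}B_s\Big|\ge\xi\max_{s\in I}|B_s|,\qquad \xi=\frac{\gamma^3}{2(1+1/\gamma)^S}.$$
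Say that $i$ is *kept* in draw $s$ if it lies in a good cell with $s\in I$. Otherwise make $i$ a singleton in that draw. Let $\tilde p_{ij}\le p_{ij}$ and $\tilde g\le g$ be the resulting frequencies and gain. The notation $B_s(i)$ continues to refer to the clusters before this removal.

We claim that
$$\tilde g(\mathcal Q^*)\ge g(\mathcal Q^*)-12S\gamma R_Y.\tag{S4}$$

For $i\in Q\in\mathcal Q^*$, put $w_i=\max_s|B_s(i)\triangle Q|$. Counting pairs gives $\sum_iw_i\le2SR_Y$. Let $\ell_i$ be the maximum of $|B_s(i)\cap Q|$ over the draws in which $i$ is not kept, with $\ell_i=0$ if there are none. Then
$$g(\mathcal Q^*)-\tilde g(\mathcal Q^*)\le2\sum_i\ell_i.$$
It thus suffices to show that $\sum_{i\in Q}\ell_i\le3\gamma\sum_{i\in Q}w_i$ for each $Q\in\mathcal Q^*$.

If $w_i\ge|Q|/\gamma$, then $\ell_i\le\gamma w_i$. Consider a point $i\in Q$ with $w_i<|Q|/\gamma$. All its clusters have size at most $2|Q|/\gamma$. Define
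$$I(i)=\{s:|B_s(i)\cap Q|\ge\gamma|Q|\}.$$
Making $i$ a singleton cannot improve $\mathcal Q^*$, so $S^{-1}\sum_s|B_s(i)\cap Q|>|Q|/2$. This gives $|I(i)|+\gamma S>S/2$. Since $S$ is odd and $\gamma S\le1/2$, it follows that $|I(i)|>S/2$. Hence
$$K(i)=\bigcap_{s\in I(i)}B_s(i)$$
is a cell.

Call $i$ *exceptional* if $|K(i)|<2\xi|Q|/\gamma$. If $i$ is not exceptional, then $K(i)$ is good, so $i$ is kept in every draw in $I(i)$. For $s\notin I(i)$ we have $|B_s(i)\cap Q|<\gamma|Q|$, and consequently $w_i\ge(1-\gamma)|Q|$. Thus $\ell_i\le2\gamma w_i$ for every point that is not exceptional.

In each draw, at most $1/\gamma$ clusters contain $\gamma|Q|$ or more points of $Q$. There are therefore at most $(1+1/\gamma)^S$ possibilities for $K(i)$. By the choice of $\xi$, at most $\gamma^2|Q|$ points of $Q$ are exceptional, and they contribute at most $\gamma^2|Q|^2$ to $\sum_{i\in Q}\ell_i$.

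If $w_j\ge\gamma|Q|$ for all $j\in Q$, this contribution is at most $\gamma\sum_{j\in Q}w_j$, as required. Suppose instead that $w_j<\gamma|Q|$ for some $j\in Q$. Then fewer than $\gamma|Q|$ points of $Q$ lie outside each $B_s(j)$. It follows that $B_s(i)=B_s(j)$ for all $s\in I(i)$, and so
$$|K(i)|\ge(1-S\gamma)|Q|\ge|Q|/2.$$
In this case there are no exceptional points. This proves (S4).

**Step 4: maximizing $\tilde g$ exactly.** The *type* of $i$ is the vector whose $s$th entry is $B_s(i)$ if $i$ is kept in draw $s$, and $*$ otherwise. Points of type $(*,\dots,*)$ can be left as singletons. Call the other types *proper*.

We first show that each cluster occurs in a bounded number of types. A cluster is a defining cluster of at most $b=2^S/\xi$ good cells, because for fixed $I$ these cells are disjoint. Two good cells with a common point have a common defining cluster, because their index sets are majorities.

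Now fix a cluster $B$ of draw $s$. A point kept in $B$ lies in one of the at most $b$ good cells defined by $B$. Every other good cell containing that point shares a defining cluster with this one. All such cells therefore belong to a list of at most $Sb^2$ cells determined by $(s,B)$. Thus $(s,B)$ occurs in at most $(Sb^2+1)^S$ types.

Join two proper types when they share an entry other than $*$. The resulting *type graph* has bounded degree.

For $i\neq j$, the weight $2\tilde p_{ij}-1$ depends only on the two types. It is positive within a proper type, since points of that type are kept in a majority of draws. The random representative argument of Lemma S2 therefore gives a maximizer of $\tilde g$ that splits no proper type.

Let $Q$ be a cluster of this maximizer with at least two points. Each $i\in Q$ satisfies $\sum_{j\in Q\setminus\{i\}}(2\tilde p_{ij}-1)\ge0$. Hence $\{i\}\cup\{j\in Q:\tilde p_{ij}>0\}$ contains more than half of $Q$. Any two such sets intersect, so the types in $Q$ induce a subgraph of diameter at most two.

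Call any nonempty set of proper types with this last property a *candidate*. Its weight is the contribution to $\tilde g$ of the cluster formed by its points. Each type belongs to a bounded number of candidates. Join two candidates in a *conflict graph* when they share a type. A maximum-weight independent set of this graph, completed by singletons, maximizes $\tilde g$.

It remains to bound the treewidth of the conflict graph. Add the singleton clusters to the original overlap graph, and call the result $H$. Its treewidth is at most $\max(t,S)$, since the at most $S$ clusters containing any one point form a clique and can be attached as one bag.

Associate to each candidate the original clusters whose restrictions occur in its types. This set is connected in $H$. Each vertex of $H$ is associated with a bounded number of candidates, and conflicting candidates have intersecting sets. By Lemma S3, the conflict graph has treewidth $O_{S,\varepsilon}(t+1)$. It has $O_{S,\varepsilon}(n)$ vertices, so (F1) gives the stated time. All atoms, cells, types and candidate weights can be computed in time $O_{S,\varepsilon}(n)$ by radix sorting label vectors.

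**Conclusion.** Since $\tilde g\le g$, inequality (S4) shows that the partition found on $Y$ has Binder risk at most $(1+12S\gamma)R_Y$. Together with the exact solution on $Z$, it is a $(1+12S\gamma)$-approximate minimizer for the draws produced by Steps 1 and 2. Lemma S1 and (S2), with $\eta=28S\gamma\le\varepsilon/4$, complete the proof. ∎

### S2.5 Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Reject any draw with more than $12k/\varepsilon$ non-singleton clusters. The rejection probability $q$ is at most $\varepsilon/12$. Let $R'$ be the risk under the law of an accepted draw, and let $\mathbf C^*$ minimize $R$. Then $(1-q)R'(\mathbf C^*)\le R^*$.

Collect $S$ accepted draws, where $S$ is the least odd integer with $8/\sqrt S\le\varepsilon/4$. Their overlap graph has at most $12Sk/\varepsilon$ vertices. Apply Theorem 3 with accuracy $\varepsilon/4$. Theorem 2 gives $E\,R'(\hat{\mathbf C})\le(1+\varepsilon/2)R'(\mathbf C^*)$, and hence
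$$E\,L(\hat{\mathbf C},\mathbf C^*)\le(2+\varepsilon/2)R'(\mathbf C^*)\le3R^*.$$
On a rejected draw, the losses of $\hat{\mathbf C}$ and $\mathbf C^*$ differ by at most $L(\hat{\mathbf C},\mathbf C^*)$. Therefore
$$E\,R(\hat{\mathbf C})-R^*\le\frac\varepsilon2(1-q)R'(\mathbf C^*)+3qR^*\le\varepsilon R^*.\qquad∎$$

**Proof of Corollary 5.** In each draw, dissolve all but the $k$ largest clusters, and apply Theorem 4 to the resulting distribution. Let $T$ be the expected distance between a draw and its modification. The two risk functions differ by at most $T$, so $E\,R(\hat{\mathbf C})\le(1+\varepsilon)R^*+3T$.

Fix a draw $\mathbf C$, and let $r$ be the number of its active points outside its $k$ largest clusters. If $r>0$, choose for each $Q\in\mathbf C_0$ a cluster of $\mathbf C$ with the largest intersection with $Q$. At least $r$ active points lie outside the chosen clusters.

Each such point is either inactive in $\mathbf C_0$, or is together in $\mathbf C$ with at most half of its cluster in $\mathbf C_0$. In both cases, the pairs containing it contribute at least $cn/4$ to (2). Thus $L(\mathbf C,\mathbf C_0)\ge rcn/8$, which gives $r/n\le4D(\mathbf C,\mathbf C_0)/c$. The modification costs at most
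$$\binom r2\le\frac{16}{c^2}D(\mathbf C,\mathbf C_0)^2\binom n2.$$
Taking expectations bounds $T$ and proves the corollary. ∎

### S2.6 Proof of Theorem 6

Choose $S$ as in the proof of Theorem 4, and let $u$ be the number of uncertain points. If $u=0$, the draws have the same active set and hence coincide. In that case return their common value. Assume now that $u\ge1$.

**Treewidth of the overlap graph.** We show that its treewidth $t$ satisfies
$$t<2S\quad(d=1),\qquad t=O(S\sqrt u)\quad(d=2),\qquad t<S(u+1)\quad(\text{all }d).\tag{S5}$$

For $d=1$, take the path through the sorted observations. Associate to each cluster the shortest subpath containing it. Within one draw these subpaths are disjoint, so Lemma S3 gives the first bound.

Call the components of the subgraph of $G_\delta$ induced by the sure points the *sure components*. Delete the points that are never active and contract each sure component. In the resulting graph the uncertain points cover all edges, so its treewidth is at most $u$. Every cluster gives a connected set, and each vertex lies in at most $S$ of these sets. Lemma S3 gives the third bound.

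For $d=2$, divide the plane into half-open squares of side $\delta/2$. Form one group from each sure component, and one from the uncertain points of each square that contains any. Represent a group by the union of the open discs of radius $\delta/2$ around its points. These regions are path-connected. Let $\Gamma$ be their intersection graph.

Regions of distinct sure components are disjoint. The region of a square meets the regions of $O(1)$ other squares. It also meets those of only $O(1)$ sure components, since points in distinct sure components are at distance at least $\delta$. Hence $\Gamma$ has $O(u)$ edges, and its treewidth is $O(\sqrt u)$ by (F2).

The groups meeting a given cluster form a connected set in $\Gamma$. In any one draw, all active points of a group lie in the same cluster. Lemma S3 now gives the second bound in (S5).

**Dissolving small clusters.** The activity term in (1) gives $\hat R^*\ge u(n-1)/(2S)$. Put $\eta=\varepsilon/16$, and dissolve every cluster of size at most $\eta u/(2S)$. Each draw changes by at most $n\eta u/(4S)\le\eta\hat R^*$.

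The new overlap graph is a subgraph of the old one and has at most $2S^2n/(\eta u)$ vertices. Since
$$\min(\sqrt u,\,n/u)\le n^{1/3},\qquad\min(u,\,n/u)\le n^{1/2},$$
its treewidth is $O_\varepsilon(n^{\theta_d})$.

Apply Theorem 3 with accuracy $\eta$. By Lemma S1, the output is a $(1+\varepsilon/4)$-approximate minimizer of $\hat R$. Theorem 2 completes the proof. ∎

### S2.7 Proof of Theorem 7

Let $F$ be a simple cubic graph with $N$ vertices and $m=3N/2$ edges. Write $\mathrm{mc}(F)$ for its maximum cut. Give every edge an arbitrary tail and head.

#### Five partitions

Fix an integer $M\ge1$. For each edge, create five sets of points $X_0,\dots,X_4$, called *bodies*, of sizes
$$M,\ 2M,\ 2M,\ 2M,\ M.$$
The *end bodies* $X_0$ and $X_4$ belong to the tail and the head, respectively. There are $8mM$ points in total.

For $j=1,\dots,4$, a *link of class $j$* joins $X_{j-1}$ and $X_j$ on each edge. A link of class $0$ joins the three end bodies at each vertex. Two bodies are *neighbors* if they share a link.

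For $r\in\mathbb Z_5$, switch on the classes $r$, $r+1$ and $r+3$. Let draw $r$ be the partition into connected components. Its clusters that involve more than one link are as follows.

| Draw | Clusters involving more than one link |
|---|---|
| $r=0$ | The end bodies at a vertex, with $X_1$ of each outgoing edge |
| $r=1,2,3$ | The bodies $X_{r-1},X_r,X_{r+1}$ of one edge |
| $r=4$ | The end bodies at a vertex, with $X_3$ of each incoming edge |

Neighbors are thus together in exactly three draws, and any other two bodies are together in at most one. Every cluster has at most $9M$ points.

Let $R_0=O(mM^2)$ be the Binder risk of the partition into bodies. Let $R_b$ be the least Binder risk of any partition of their points.

**Lemma S4.** $R_b=R_0-\dfrac{M^2}{5}\{6m+\mathrm{mc}(F)\}$.

**Proof.** By Lemma S2, bodies need not be split. In (S3), a pair of points from neighboring bodies has weight $1/5$. A pair from any other two distinct bodies has weight at most $-3/5$.

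An optimal cluster is connected in the neighbor graph, since otherwise splitting it would increase the gain. If it is not a clique, it contains two non-neighbors with a common neighbor. These cannot both be end bodies, so one of them has size $2M$. The neighbors of the other have total size at most $4M$. Each point of that other body therefore has total weight at most $(4M-6M)/5<0$ toward the remaining bodies of the cluster. Removing it would increase the gain. So all optimal clusters are cliques.

Measure the gain between bodies in units of $M^2/5$. Along an edge, the four consecutive pairs have gains $2,4,4,2$, and the chosen pairs form a matching. The best matching has gain $6$, and it can leave either prescribed end free. If both ends are free, the best gain is $4$. A vertex with $j$ free ends gains $\binom j2$.

Withdrawing one free end from a vertex loses at most $2$. We may therefore assume that each edge has gain $6$ and gives exactly one free end to a vertex. This defines an orientation of $F$, unrelated to the tails and heads fixed earlier. If $j_v$ is the indegree of $v$, the total gain is $6m+\sum_v\binom{j_v}2$.

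For $0\le j\le3$ we have $\binom j2=j-\mathbf 1\{j\in\{1,2\}\}$. The total gain is thus $7m-z$, where $z$ counts the vertices that are neither sources nor sinks. It remains to show that $\min z=m-\mathrm{mc}(F)$.

Given an orientation, put the sources on one side of a cut and the sinks on the other. All edges among them are cut. Add the other $z$ vertices one at a time, choosing sides so that each creates at most one uncut edge. This gives $m-\mathrm{mc}(F)\le z$.

Conversely, orient the edges of a maximum cut from left to right, and the uncut edges arbitrarily. Each uncut edge prevents at most one left vertex from being a source, or one right vertex from being a sink. This gives $z\le m-\mathrm{mc}(F)$. ∎

#### Realization in the plane

Take $\delta=6/5$, so that two lattice sites are adjacent exactly when they are at distance one. To place a body at a site, put its points within $1/100$ of that site.

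Assign the heights $4,8,\dots,8m$ to the $2m$ edge ends, with consecutive heights for the three ends at each vertex. Put $W=8m+4$. For an edge with tail height $b$ and head height $c$, put $a=W-c$ and place its bodies at
$$X_0:(0,b),\quad X_1:(a,b),\quad X_2:(3W-b,\,3W-a),\quad X_3:(-2,c),\quad X_4:(0,c).$$
Distinct edges have distinct values of $a$ and distinct values of $b$. Represent the links by the following lattice paths.

| Link | Path |
|---|---|
| $0$ | The vertical segment through the three end bodies at a vertex |
| $1$ | The horizontal segment from $X_0$ to $X_1$ |
| $2$, route A | From $X_1$ through $(3W-b,\,b)$ to $X_2$ |
| $2$, route B | From $X_1$ through $(a,\,3W-a)$ to $X_2$ |
| $3$ | From $X_2$ through $(3W+a,\,3W-a)$, $(3W+a,\,3W+a)$, $(-a,\,3W+a)$, $(-a,\,c)$ to $X_3$ |
| $4$ | From $X_3$ through $(-1,c)$ to $X_4$ |

The paths formed by link 1 followed by route A are disjoint L-shaped curves, nested according to $b$. The paths formed by route B followed by link 3 are also disjoint, and are nested according to $a$. Links 1 and 3 never meet, and no path passes through a body that it is not meant to join.

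All long segments lie on lines of the grid $4\mathbb Z^2$, so disjoint paths do not become adjacent. Links 0 and 4 create only their intended connections.

Place one *auxiliary point* at every site used by these paths that is not occupied by a body. In draw $r$, activate all bodies and the paths of the links that are on. Link 2 is on in three draws:

- In draw $1$, link 3 is off, and we use route A.
- In draws $2$ and $4$, link 1 is off, and we use route B.

The connected components then induce exactly the five prescribed partitions of the bodies. There are $O(m^2)$ auxiliary points, so the number of uncertain points is $u=O(m^2)$.

#### Realization in three or more dimensions

Use the same layout in the horizontal plane of $\mathbb R^3$, with route A only. Raise each link of class 3 to height $4$, and join it to $X_2$ and $X_3$ by vertical segments. There are now no crossings.

Choose one auxiliary point on each link of classes 1 to 4. On each link of class 0, choose one point between each two consecutive bodies. Deactivate the chosen points when their link is off, and leave all other points active in every draw. This induces the same five partitions, with $O(m^2)$ auxiliary points but only $u=O(m)$ uncertain points. For $d>3$, embed this configuration in $\mathbb R^d$.

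In both constructions, every active auxiliary point is connected to a body. Each draw therefore has at most $5m$ clusters, each of size at most $9M+O(m)$.

Any prescribed active set arises from a smooth positive density, obtained by adding narrow bumps to a background lying below $\lambda$. Give the five densities prior weights inversely proportional to their likelihoods. The resulting level set posterior is uniform on the five draws.

#### Comparing the risks

Given any sub-partition, restrict it to the points in bodies and turn the inactive ones into singletons. Each such point adds at most $9M$ to the Binder risk. It previously paid $(n-1)/2\ge9M$, since $m\ge6$. Thus $R^*\ge R_b$.

Conversely, extend an optimal partition of the bodies by making every auxiliary point an active singleton. The activity terms add at most $u(n-1)/2$. The new Binder terms add $O\{m^2(M+m)\}$.

Let $K$ be a large integer constant. Choose $M=Km^2$ in the plane and $M=Km$ for $d\ge3$. Since $n=8mM+O(m^2)$, both choices give
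$$R_b\le R^*\le R_b+O(mM^2/K),\tag{S6}$$
with an absolute implied constant.

Suppose that $R(\mathbf C)\le(1+10\varepsilon_0)R^*$. By Lemma S4 and (S6), the computable quantity
$$5\{R_0-R(\mathbf C)\}/M^2-6m$$
differs from $\mathrm{mc}(F)$ by $O\{(\varepsilon_0+1/K)m\}$. Fix $K$ large and $\varepsilon_0$ small enough that this is less than $\varepsilon_1m$. The construction takes polynomial time, so (F3) proves (a).

By Markov's inequality, an $\varepsilon_0$-scheme returns such a $\mathbf C$ with probability at least $9/10$. Stopping it after ten times its bound on expected running time leaves a success probability of at least $4/5$. In our instances,
$$k\le5m,\qquad n=\Theta(m^3)\ \ (d=2),\qquad n=\Theta(m^2)\ \ (d\ge3).$$
Either running time in (b) would therefore approximate the maximum cut in time $2^{o(m)}$, contradicting (F3).

For (c), take $M=1$ and omit the auxiliary points. The five draws are then ordinary partitions of $n=8m$ points, with $R^*=R_b$, and the same argument applies. ∎
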